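\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BN}{\mathbf N}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Stochastic Impulse Control with Terminal State Constraint under a Kalman Condition: Characterization of the Value Function and the Cost of Precision}
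\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} A system with additive Brownian noise must end almost surely in a bounded convex target. It is controlled by impulses that carry a fixed cost and lie in a subspace $K$, so a last impulse cannot in general enforce the constraint. We assume that the drift is linear modulo $K$, that the Kalman rank condition holds, and that the running cost grows no faster than the impulse cost. The value function is then finite. If the uncontrolled terminal state almost surely avoids the discontinuities of the terminal datum, the value function is continuous. It is then the unique viscosity solution of the Hamilton--Jacobi--Bellman quasi-variational inequality among functions that are bounded below and have polynomial growth and blow-up, although the terminal datum may be infinite on an open set. We also let the radius $\e$ of a ball target tend to zero. If the noise has a component outside $K$, the value grows like an explicit power of $1/\e$. If the range of the noise is $K\ne\R^n$, it grows like $\log\log(1/\e)$. In the latter case, for a constant fixed cost, we determine the value and the optimal number of impulses up to bounded errors for a class that contains all single-input systems and all second order systems.

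\medskip
\noindent{\bf Keywords:} Stochastic impulse control, terminal state constraint, quasi-variational inequality, singular terminal condition, viscosity solution, number of impulses.

\medskip
\noindent{\bf AMS Mathematics Subject Classification.} 49N25, 49L25, 93E20.

\section{Introduction}

Since the work of Bensoussan--Lions (\cite{BL}), optimal impulse control problems have been studied through a Hamilton--Jacobi--Bellman (HJB, for short) equation that takes the form of a quasi-variational inequality (QVI, for short). With a free terminal state, the value function is known in many settings to be the only viscosity solution (\cite{Barles,TY,Seydel,ElAsri}). These theorems need finite and continuous terminal data, and a constraint on the terminal state destroys both properties.

Zhou--Feng--Yong (\cite{ZFY}) studied deterministic problems with impulses in a cone $K$ and the constraint $X(T)\in\bar D$. They proved continuity of the value function under a compatibility condition on the costs and the assumption $D-K=\R^n$, which lets one impulse at time $T$ bring any state into the target. For a bounded target this assumption forces $K=\R^n$. They asked under what conditions the QVI characterizes the value function. Their later comparison theorem (\cite{ZFY2}) concerns globally H\"older functions with finite terminal data. For controls of other types, terminal constraints have been treated through singular terminal conditions (\cite{GHS,AKPP}) and as stochastic target problems (\cite{ST,BEI,BDE}).

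In this paper the system is perturbed by noise and $K$ is a subspace, possibly a proper one. The model to keep in mind is a vehicle that must arrive near a given position at time $T$, while impulses change only its velocity. An impulse at time $T$ cannot repair the position. After any earlier impulse, the noise still has time to cause a miss. Hence the number of impulses has to be random and unbounded, and even the finiteness of the value needs a proof. Throughout, the noise is additive, the drift is linear modulo $K$, the Kalman rank condition holds, $D$ is bounded and convex, and the running cost grows no faster than the impulse cost.

Our first main result, Theorem \ref{T1}, characterizes the value function. The terminal datum of the QVI equals $+\infty$ outside $\bar D+K$, and it is discontinuous on a set $\Gamma$. Suppose that the uncontrolled terminal state avoids $\Gamma$ almost surely. Then the value function is continuous before time $T$. It is the unique viscosity solution that is bounded below, has polynomial growth and blow-up, and attains the datum off $\Gamma$. Nothing is prescribed on $\Gamma$. The hypothesis holds whenever the noise acts in all directions of $K$, with no compatibility between the costs. It also holds when $K=\R^n$ and the compatibility condition of \cite{ZFY} is satisfied.

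Our second main result, Theorem \ref{T2}, tells how much the constraint costs when the target is a ball of small radius $\e$. If the noise has a component outside $K$, the value grows like a power of $1/\e$. If the range of the noise is $K\ne\R^n$, it grows only like $\log\log(1/\e)$. For example, take a scalar equation of order $\nu+1\ge2$, with noise and impulses acting on the highest derivative and with a constant fixed cost. An optimal control then makes
$$\frac{\log\log(1/\e)}{\log\rho}+O(1)\quad\hbox{impulses, where}\quad\sum_{i=1}^\nu\rho^{\lceil i/2\rceil}=\nu+\frac12,$$
and the error is bounded in $L^1$. Thus $\rho=3/2$ for second order equations and $\rho=5/4$ for third order equations. The exponents come in pairs because the time of an impulse is as useful a parameter as its size. For systems of at least $\nu$ such equations this advantage is lost, and $\lceil i/2\rceil$ is replaced by $i$.

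The spacing of corrections under random errors is a classical topic in space guidance (\cite{Breakwell,Pfeiffer,BC}), where fuel is balanced against miss distance. We have not found either of the above results there or in the literature on impulse control. Several of our tools are borrowed. Correcting errors on dyadically shrinking intervals is a familiar device in controllability (see \cite{Marbach,PO}), and our scaled norms are those behind the cost of fast controls (\cite{Seidman}). Doubly exponential grids occur in batched bandit problems (\cite{PRCS}). The doubling of nodes is the principle of Gaussian quadrature, and the equation for $\rho$ resembles those for the order of interpolatory root-finding methods (\cite{Traub}).

Section 2 formulates the problem and prepares the algebra. In Section 3 we construct admissible controls and bound the value function. Section 4 treats the QVI, Section 5 treats small targets, and Section 6 lists what remains open.

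\section{Preliminary Results}

\subsection{Formulation of the problem}

For an initial pair $(t,x)\in[0,T)\times\R^n$, consider the state equation
\begin{equation}\label{state}
X(r)=x+\int_t^r\big[AX(r')+b(r',X(r'))\big]dr'+\sigma W(r)+\sum_{\tau_k\le r}\xi_k,\qquad r\in[t,T],
\end{equation}
where $A$ and $\sigma$ are constant matrices. The matrix $\sigma$ may be degenerate or zero. An {\it impulse control} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ on it with $W(t)=0$, stopping times $\tau_1\le\tau_2\le\cdots$ with values in $[t,T]\cup\{\infty\}$, and $\cF_{\tau_k}$-measurable impulses $\xi_k\in K$. The number $N=\#\{k:\tau_k\le T\}$ is required to be finite a.s. The control is {\it admissible} if $X(T)\in\bar D$ a.s. Let $X_k$ be the state just before the $k$-th impulse. The cost accumulated up to time $r$ and the total cost are
$$\cC(r)=\int_t^rg(r',X(r'))dr'+\sum_{\tau_k\le r}\ell(\tau_k,X_k,\xi_k),\qquad J=\E\big[\cC(T)+h(X(T))\big].$$

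\noindent{\bf Problem (SC).} Minimize $J$ over the admissible controls. The infimum is denoted by $V(t,x)$.

\medskip
The following hypotheses are in force throughout. Put $K_j=K+AK+\cdots+A^jK$.

\medskip
{\bf(H1)} $K\subseteq\R^n$ is a linear subspace, and $D$ is a non-empty bounded open convex set. The map $b:[0,T]\times\R^n\to K$ is continuous, and Lipschitz in $x$ uniformly in $t$. Moreover, $K_j=\R^n$ for some $j$.

\medskip
{\bf(H2)} The maps $g,h,\ell$ are continuous and non-negative. There are $\beta\in(0,1]$ and $\ell_0,\ell_1,\alpha_0,\alpha_1>0$ such that, for all $t,x$ and all $\xi,\xi'\in K$,
$$g(t,x)\le\alpha_1(1+|x|^\beta),\qquad\ell_0+\alpha_0|\xi|^\beta\le\ell(t,x,\xi)\le\ell_1+\alpha_1|\xi|^\beta,$$
$$\ell(T,x,\xi+\xi')\le\ell(T,x,\xi)+\ell(T,x+\xi,\xi').$$

Two integers will be used constantly:
$$\nu=\min\{j\ge0:K_j=\R^n\},\qquad q=\min\{j\ge0:\Ran\sigma\subseteq K_j\}.$$
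The Kalman condition in (H1) is necessary for $V$ to be finite everywhere. Indeed, modulo $K_n$ the vector $X(T)$ is Gaussian with mean $e^{(T-t)A}x$, whatever the control.

The letters $C,c$ denote positive constants that may change from line to line. Let $w(I)$ be the oscillation of $W$ on an interval $I$, and put
$$w=w([t,T]),\qquad M=\Big(\sum_{k\le N}|\xi_k|^\beta\Big)^{1/\beta}\ge\sum_{k\le N}|\xi_k|,\qquad\Lambda=1+|x|+w+M.$$
Gronwall's inequality gives
\begin{equation}\label{Gron}
|X(r)|\le C\Big(1+|x|+w+\sum_{\tau_k\le r}|\xi_k|\Big)\le C\Lambda.
\end{equation}
Hence every admissible control satisfies
\begin{equation}\label{J}
\ell_0\E N+\alpha_0\E M^\beta\le J\le\ell_1\E N+C\E\Lambda^\beta.
\end{equation}

Equation \eqref{state} is solved path by path. So $J$ depends only on the joint law of $W$ and the list $(\tau_k,\xi_k)_{k\le N}$, which takes values in the Polish space $\bigsqcup_{j\ge0}([t,T]\times K)^j$. A law of a Brownian motion and a time-ordered list comes from a control if and only if the following holds.

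\medskip
{\bf(NA)} For a dense set of $r$, the increments of $W$ after $r$ are independent of the pair formed by $W|_{[t,r]}$ and the sublist with $\tau_k\le r$.

\medskip
\noindent Property (NA) is preserved under weak convergence: use those $r$ at which the limit has a.s.\ no impulse. It can be expressed by countably many identities. Therefore it also holds for almost every conditional law, given $\cF_r$, of the Brownian increments and the impulses after $r$.

\subsection{A normal form and an interpolation lemma}

By Brunovsk\'y's theorem (\cite{Bru}), there are a linear map $F:\R^n\to K$ and a basis $\mathbf e_{i,j}$ of $\R^n$, where $1\le i\le\dim K$ and $0\le j\le\nu_i$, such that the $\mathbf e_{i,0}$ span $K$ and
$$(A+F)\mathbf e_{i,j}=(j+1)\mathbf e_{i,j+1}\quad(j<\nu_i),\qquad(A+F)\mathbf e_{i,\nu_i}=0.$$
Replacing $(A,b)$ by $(A+F,b-Fx)$ changes neither \eqref{state} nor the spaces $K_j$. We make this replacement in all proofs, except that of Theorem \ref{T2}(iv). Then
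$$e^{uA}\mathbf e_{i,0}=\sum_{j=0}^{\nu_i}u^j\mathbf e_{i,j}.$$
For fixed $i$, the coordinates $z_{i,j}$ of a vector $z$ form a {\it chain}. We have $\max_i\nu_i=\nu$. If $\nu\ge1$, the number of chains with $\nu_i=\nu$ is $\codim K_{\nu-1}$. For $0<s\le T$ define
$$\|z\|_s=\sum_{i,j}s^{-j}|z_{i,j}|,\qquad\hbox{so that}\qquad c|z|\le\|z\|_s\le Cs^{-\nu}|z|.$$

We work with the predicted terminal state $Z(r)=e^{(T-r)A}X(r)$. For an interval $I$, put
$$B(I)=\int_Ie^{(T-r)A}b(r,X(r))dr,\qquad G(I)=\int_Ie^{(T-r)A}\sigma\,dW(r).$$
Then $Z(T)=X(T)$ and
\begin{equation}\label{Z}
Z(r')=Z(r)+B([r,r'])+G([r,r'])+\sum_{r<\tau_k\le r'}e^{(T-\tau_k)A}\xi_k.
\end{equation}
For $\xi\in K$, $0\le u\le s$ and $I\subseteq[T-s,T]$, one has
\begin{equation}\label{BG}
\|e^{uA}\xi\|_s\le C|\xi|,\quad\|B(I)\|_s\le C\int_I|b|\,dr,\quad|G(I)|\le Cw(I),\quad\|G(I)\|_s\le Cs^{-q}w(I).
\end{equation}
The last two bounds follow by integration by parts, since $\|Az\|_s\le Cs^{-1}\|z\|_s$.

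Let $u_j=s\big(1-\frac j{2\nu+2}\big)$ for $0\le j\le\nu$. Solving a rescaled Vandermonde system in each chain, we can write every $z\in\R^n$ as
\begin{equation}\label{volley}
z=\sum_{j=0}^\nu e^{u_jA}\xi_j,\qquad\xi_j\in K,\qquad\sum_j|\xi_j|\le C\|z\|_s,
\end{equation}
with $\xi_j$ linear in $z$. The impulses $\xi_j$ at the times $T-u_j$ add $z$ to $Z$. We call them a {\it volley at scale $s$}. It takes place in $[T-s,T-s/2)$.

For $\nu\ge1$ let $v(u)=(u,u^2,\dots,u^\nu)$. The next lemma will be needed in Section 5.

\begin{lemma}\label{interp}
{\rm(i)} Let $s\ge u_1\ge\cdots\ge u_\nu>0$. Suppose that no value occurs more than twice, and that $u_{i+1}\le u_i/2$ whenever $u_{i+1}\ne u_i$. Put $v_i=v(u_i)$ at the first occurrence of a value and $v_i=u_iv'(u_i)$ at the second. Then the $v_i$ form a basis of $\R^\nu$, and $z=\sum c_iv_i$ implies
$$\sum_i|c_i|\le\frac{Cs^\nu}{u_1\cdots u_\nu}\max_js^{-j}|z_j|.$$

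{\rm(ii)} Let $1\ge u_1\ge u_2\ge\cdots\ge0$, and let $z=z^0+\sum c_iv(u_i)$ be a finite sum with $z_1=\cdots=z_{\nu-1}=0$. Then
$$|z_\nu|\le C|z^0|+u_1\cdots u_\nu\sum_i|c_i|.$$
\end{lemma}

\begin{proof}
Identify $\pi\in\R^\nu$ with the polynomial $\pi(u)=\langle\pi,v(u)\rangle=uP(u)$.

(i) Suppose $|\langle\pi,v_i\rangle|\le1$ for all $i$. Then $|P(u_i)|\le1/u_i$, and $|P'(u_i)|\le2/u_i^2$ at a double node. If $i<j$ and $u_i\ne u_j$, then $u_i-u_j\ge u_i/2$. By induction on $j-i$, the divided differences therefore satisfy $|P[u_i,\dots,u_j]|\le C/(u_i\cdots u_j)$. Newton's formula gives
$$\sum_j|\pi_j|s^j\le C\sum_{j=1}^\nu\frac{s^j}{u_1\cdots u_j}\le\frac{Cs^\nu}{u_1\cdots u_\nu}.$$
In particular no $\pi\ne0$ is orthogonal to all $v_i$. Choosing $\pi$ with $\langle\pi,v_i\rangle=\operatorname{sgn}c_i$ proves the estimate.

(ii) Take $\pi(u)=u\prod_{i<\nu}(u-u_i)$. Then $z_\nu=\langle\pi,z\rangle$, $|\pi|\le C$, and $|\pi(u_i)|\le u_1\cdots u_\nu$ for every $i$.
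\end{proof}

\section{Bounds for the Value Function}

We now construct admissible controls. The rule is to cancel a disturbance only when it is unusually large. For later use we allow a random drift.

\begin{lemma}\label{steer}
Replace $b$ in \eqref{state} by a progressively measurable $K$-valued map that is uniformly Lipschitz in the state $z$ and bounded by $C(R+|z|)$, where $R\ge1$ is a random variable with $\E R^\beta<\infty$. Let $s=T-t$, $\e\in(0,1]$, and let $y$ range over a bounded set. There is a control, depending measurably on $x$ and making no impulse at $T$, such that $|X(T)-y|\le\e$ a.s.\ and the following hold.

{\rm(i)} With $\chi=\E R^\beta+\log^+(s/\e^2)+\e^{(1-2q)\beta}$ and $C$ independent of $t,x,y,\e$,
$$\E N\le C(\chi+|x|^\beta),\qquad\E M^\beta\le C\big(\chi+\|e^{sA}x-y\|_s^\beta\big).$$

{\rm(ii)} If $R=1$, then $M$ and $(T-\tau_N)^{-1}$ have finite moments of all orders (here $\tau_0=t$).

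{\rm(iii)} If $R=1$ and $y,\e$ are fixed, then $\E[N+M^\beta]\to0$ as $(t,x)\to(T,y)$.
\end{lemma}

\begin{proof}
Put $s_k=2^{-k}s$, $t_k=T-s_k$, $I_k=[t_{k-1},t_k]$, and
$$\delta_k=\frac\e{60}\min\Big\{\frac{s_k}{\e^2},\frac{\e^2}{s_k}\Big\}^{1/4},\qquad\hbox{so that}\quad\sum_{k\ge1}\delta_k\le\frac\e4.$$
If $|y-e^{sA}x|>\e/2$, begin with a volley at scale $s$ that adds $y-e^{sA}x$. At each time $t_k$, $k\ge1$, start a volley at scale $s_k$ that subtracts those of the two vectors $B(I_k),G(I_k)$ whose length exceeds $\delta_k$. If neither does, make no volley. The errors left uncorrected have total length at most $\e$. Thus $|X(T)-y|\le\e$ as soon as the number of volleys is finite.

Let $\one_k$ be the indicator of $\{|G(I_k)|>\delta_k\}$, and put
$$N_G=\sum_{k\ge1}\one_k,\qquad M_G^\beta=\sum_{k\ge1}\big(s_k^{-q}w(I_k)\big)^\beta\one_k.$$
The Gaussian tail bound gives $\E\one_k\le C\exp(-c\e/\sqrt{s_k})$. Using the Cauchy--Schwarz inequality for the second sum, we get
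\begin{equation}\label{noise}
\begin{aligned}
\E N_G&\le C\sum_ke^{-c\e/\sqrt{s_k}}\le C\big(1+\log^+(s/\e^2)\big),\\
\E M_G^\beta&\le C\sum_ks_k^{(1/2-q)\beta}e^{-c\e/\sqrt{s_k}}\le C\big(1+\e^{(1-2q)\beta}\big).
\end{aligned}
\end{equation}
For fixed $\e$, both sums tend to $0$ with $s$. By the same tail bound, $M_G$ and $\sum_ks_k^{-1}\one_k$ have moments of all orders.

Let $m_k$ be the $\|\cdot\|_{s_k}$-norm of the vector added by the $k$-th volley, with $m_k=0$ if there is none. On $[t_{k-1},t_k)$, the vector $Z-y$ consists of the uncorrected errors, the part of volley $k-1$ still to be made, and the increments of $B$ and $G$ since $t_{k-1}$. Gronwall's inequality gives $|X|\le C(R+w+m_{k-1})$ there. Hence, by \eqref{BG},
\begin{equation}\label{rec}
\|B(I_k)\|_{s_k}\le Cs_k(R+w+m_{k-1}),\qquad m_k\le Cs_k(R+w+m_{k-1})+Cs_k^{-q}w(I_k)\one_k.
\end{equation}
The factor $Cs_k$ is at most $1/2$, except for a bounded number of $k$. Taking $\beta$-th powers and summing, we obtain
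\begin{equation}\label{Mbound}
M\le C\big(m_0+s(R+w)+M_G\big).
\end{equation}
Put $R'=R+|x|+w+M_G$. Since $s^\nu m_0\le C(1+|x|)$, iteration of \eqref{rec} gives $m_k\le CR'$ for $k\ge\nu$. So $|B(I_k)|\le Cs_kR'$ for $k>\nu$. Consequently, $|B(I_k)|>\delta_k$ is possible only if $k\le\nu$ or
\begin{equation}\label{trigger}
s_k\ge c\,\e^2(R')^{-4/3}.
\end{equation}
It follows that
$$N\le C\big(1+\log^+(s/\e^2)+\log R'+N_G\big)<\infty.$$
Together with \eqref{noise} and \eqref{Mbound}, this proves (i). Part (ii) follows from \eqref{Mbound}, \eqref{trigger} and the moment bounds stated after \eqref{noise}.

In (iii) we eventually have $m_0=0$, so \eqref{trigger} is necessary for $k\le\nu$ as well. The number of $k$ satisfying \eqref{trigger} is at most $C_\e\sum_k(s_k^{3/4}R')^\beta$, whose mean tends to $0$. Now use \eqref{noise} and \eqref{Mbound}.
\end{proof}

Next we identify the terminal datum. Put
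$$\BN[U](t,x)=\inf_{\xi\in K}\big\{U(t,x+\xi)+\ell(t,x,\xi)\big\}.$$
If $U$ is bounded below and lower semicontinuous, the coercivity of $\ell$ shows that $\BN[U]$ is lower semicontinuous and that there is a Borel minimizer. If $U$ is also finite and continuous, so is $\BN[U]$. Let $\bar h=h$ on $\bar D$ and $\bar h=+\infty$ elsewhere. As in \cite{ZFY}, define
$$h^D=\min\big\{\bar h,\BN[\bar h](T,\cdot)\big\}.$$
By the subadditivity in (H2), $h^D(x)$ is the least cost payable at time $T$ when $X(T-)=x$. It is attained with at most one impulse.

Let $\Gamma$ be the set of discontinuity points of $h^D:\R^n\to[0,\infty]$. Outside $\bar D+K$ we have $h^D=\infty$. For $x\in D+K$, convexity allows us to restrict the infimum in $\BN[\bar h](T,x)$ to $x+\xi\in D$, so this function is also upper semicontinuous on $D+K$. Therefore
\begin{equation}\label{Gamma}
\Gamma\subseteq\partial D\cup\partial(D+K).
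\end{equation}

\begin{proposition}\label{finite}
Let {\rm(H1)--(H2)} hold. Then
$$0\le V(t,x)\le C(1+|x|)^\beta(T-t)^{-\nu\beta},\qquad\limsup_{(t,x)\to(T,y)}V(t,x)\le h^D(y)\quad(y\notin\Gamma).$$
\end{proposition}

\begin{proof}
For the first bound, apply Lemma \ref{steer}(i) to a ball contained in $D$, and use \eqref{J}. For the second, steer into the $\e$-ball around $y$ and act optimally at time $T$. By Lemma \ref{steer}(iii), the upper limit is at most the supremum of $h^D$ over that ball. Let $\e\to0$.
\end{proof}

\section{The HJB Quasi-Variational Inequality}

Let $\cL\varphi=\varphi_t+\langle Ax+b,\varphi_x\rangle+\frac12\tr(\sigma\sigma^\top\varphi_{xx})$. The QVI associated with Problem (SC) is
\begin{gather}
\min\big\{\cL U+g,\ \BN[U]-U\big\}=0\quad\hbox{in }[0,T)\times\R^n,\label{QVI}\\
\lim_{(t,x)\to(T,y)}U(t,x)=h^D(y)\in[0,\infty],\qquad y\notin\Gamma.\label{TC}
\end{gather}
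We look for solutions such that, for some $C$ and $p$,
\begin{equation}\label{class}
-C\le U(t,x)\le C(1+|x|)^p(T-t)^{-p}.
\end{equation}

\begin{definition}
A locally bounded upper semicontinuous function $U$ is a {\it viscosity sub-solution} of \eqref{QVI} if $U\le\BN[U]$, and $\cL\varphi+g\ge0$ at every local maximum of $U-\varphi$ with $\varphi$ smooth. A continuous function $U$ is a {\it viscosity super-solution} if $\min\{\cL\varphi+g,\BN[U]-U\}\le0$ at every local minimum of $U-\varphi$. Extrema are relative to $[0,T)\times\R^n$. A {\it viscosity solution} has both properties.
\end{definition}

Let $X^{t,x}$ be the solution of \eqref{state} without impulses. We add the following hypothesis.

\medskip
{\bf(H3)} $\PP(X^{t,x}(T)\in\Gamma)=0$ for all $(t,x)\in[0,T)\times\R^n$.

\medskip
By \eqref{Gamma}, (H3) holds whenever the $X^{t,x}(T)$ have densities. This is so if $K\subseteq\Ran\sigma$. Indeed, Girsanov's theorem then removes $b$, and the resulting Gaussian law is non-degenerate by (H1). Also, if $K=\R^n$ and $\BN[\bar h](T,\cdot)<h$ on $\partial D$, as assumed in \cite{ZFY}, then $\Gamma=\varnothing$.

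\begin{theorem}\label{T1}
Let {\rm(H1)--(H3)} hold. Then $V$ is continuous on $[0,T)\times\R^n$, and it is the unique viscosity solution of \eqref{QVI} satisfying \eqref{TC} and \eqref{class}. An optimal control is obtained by making a minimizing impulse whenever $V=\BN[V]$, and acting optimally at time $T$.
\end{theorem}

The optimal control is adapted to $W$, so the strong formulation has the same value. We use (H3) only through the following consequence:
\begin{equation}\label{avoid}
X(T-)\notin\Gamma\quad\hbox{a.s., for every control.}
\end{equation}
Indeed, since $N<\infty$, there is a rational $r$ such that $(r,T)$ contains no impulse. For each fixed $r$, the uncontrolled solution from $(r,X(r))$ ends outside $\Gamma$ a.s.

\subsection{Comparison with the value function}

The first lemma is a standard consequence of sup-convolution (see \cite{CIL}).

\begin{lemma}\label{Ito}
Let $O$ be relatively open in $[0,T)\times\R^n$, and let $\tilde g$ be continuous. Let $U$ be locally bounded and upper semicontinuous, with $\cL U+\tilde g\ge0$ in $O$ in the viscosity sense. Let $\tau\le\tau'$ be stopping times such that $(\tau,\tau')$ contains no impulse and the graph of $X$ over $[\tau,\tau')$ lies in a fixed compact set $Q\subset O$. Then
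$$\E\Big[\Big(U(\tau',X(\tau'-))-U(\tau,X(\tau))+\int_\tau^{\tau'}\tilde g\,dr\Big)\one_{\{\tau<\tau'\}}\Big]\ge0.$$
\end{lemma}

\begin{proof}
Let $U^\delta(t,x)$ be the supremum of $U(t',x')-|x-x'|^2/\delta-|t-t'|^2/\delta'$ over a compact neighborhood of $Q$ in $O$. Define $\widehat U^\delta$ in the same way with half the penalty. Both converge to $U$ boundedly and pointwise on $Q$ as $\delta,\delta'\to0$. At a maximizer, $|x-x'|^2/\delta\le2(\widehat U^\delta-U^\delta)(t,x)$. Choose $\delta'\le\delta$ so small that $|b(t,\cdot)-b(t',\cdot)|\le\delta$ there. The viscosity inequality at the maximizer gives
$$\cL U^\delta+\tilde g\ge-C(\widehat U^\delta-U^\delta)-o(1)$$
almost everywhere near $Q$. Since $U^\delta$ is semiconvex and $\sigma$ is constant, this also holds in distributions. Mollify $U^\delta$ and apply It\^o's formula. The commutator with the drift tends to $0$ uniformly, because $U^\delta$ is Lipschitz. Remove the mollification, and then let $\delta\to0$.
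\end{proof}

Let $U$ be a sub-solution. Apply the lemma between impulses, and $U\le\BN[U]$ at the impulses, up to the time $r\wedge\tau_j\wedge\inf\{r':|X(r')|\ge j\}$. Letting $j\to\infty$ gives
\begin{equation}\label{subm}
U(t,x)\le\E\big[\cC(r)+U(r,X(r))\big],\qquad t<r<T,
\end{equation}
for every control of finite cost such that $\sup_{r'\le r}U^+(r',X(r'))$ is integrable. For super-solutions there is a reverse inequality.

\begin{lemma}\label{super}
Let $U$ be a super-solution of \eqref{QVI} that is bounded below. The rule ``before $T$, make a minimizing impulse whenever $U\ge\BN[U]$'' defines a control, and
$$\E\Big[\cC(T-)+\liminf_{r\uparrow T}U(r,X(r))\Big]\le U(t,x).$$
\end{lemma}

\begin{proof}
The set $O=\{U<\BN[U]\}$ is relatively open, and Lemma \ref{Ito} applies to $(-U,-g)$ there. Exhaust $O$ by compact sets and use Fatou's lemma. This shows that the mean of $\cC+U$ does not increase between consecutive impulses. At each impulse, $\cC+U$ does not increase pathwise. Stopping after $j$ impulses or at a time $r<T$, and letting $j\to\infty$ and $r\uparrow T$, we get $\ell_0\E N\le U(t,x)-\inf U$. So $N<\infty$ a.s., and Fatou's lemma gives the claim.
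\end{proof}

The main difficulty is to let $r\uparrow T$ in \eqref{subm}. The state may end arbitrarily close to the region where $U$ blows up.

\begin{proposition}\label{sub}
Let {\rm(H1)--(H3)} hold. Let $U$ be a sub-solution of \eqref{QVI} that satisfies \eqref{class} and
$$\limsup_{(t,x)\to(T,y)}U(t,x)\le h^D(y),\qquad y\notin\Gamma.$$
Then $U\le V$.
\end{proposition}

\begin{proof}
Suppose that an admissible control satisfies \eqref{subm} and that the family $\{U^+(r,X(r))\}_{r<T}$ is uniformly integrable. Then \eqref{avoid} and Fatou's lemma give
\begin{equation}\label{goal}
U(t,x)\le\E\big[\cC(T-)+h^D(X(T-))\big]\le J.
\end{equation}
We prove this for successively larger classes of controls, improving the bound on $U$ each time. The random variable $H=\sup_{r<T}|W(T)-W(r)|/(T-r)^{1/3}$ has moments of all orders. For a compact set $Q\subset D$, choose $\e\in(0,1]$ so that the closed $2\e$-neighborhood $Q_{2\e}$ of $Q$ lies in $D$.

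\smallskip
{\it Step 1. For every compact $Q\subset D$,}
\begin{equation}\label{apriori}
U(t,x)\le C_Q\big(1+\|e^{(T-t)A}x-y\|_{T-t}^\beta\big),\qquad y\in Q.
\end{equation}
By \eqref{Gamma}, the terminal inequality and \eqref{class}, $U$ is bounded on $[0,T)\times Q_{2\e}$. Take the control of Lemma \ref{steer} for $y$ and $\e$. For $r\ge\tau_N$ we have $|X(r)-X(T)|\le C(\Lambda+H)(T-r)^{1/3}$. By Lemma \ref{steer}(ii), there is therefore a random $S>0$, with $1/S$ having all moments, such that $X(r)\in Q_{2\e}$ when $T-r\le S$. For the other $r$, \eqref{class} gives $U(r,X(r))\le C\Lambda^pS^{-p}$. Thus $\sup_rU^+(r,X(r))$ is integrable, and \eqref{goal} holds. Lemma \ref{steer}(i) and \eqref{J} now give \eqref{apriori}.

\smallskip
{\it Step 2. Inequality \eqref{goal} holds if $J<\infty$ and $X(T)$ lies a.s.\ in a fixed compact set $Q\subset D$.} Let $r<T$ and $s=T-r$. By \eqref{Z} and \eqref{BG},
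$$\big\|Z(r)-X(T)+G([r,T])\big\|_s\le C\Lambda,\qquad|G([r,T])|\le CHs^{1/3}.$$
If $|G([r,T])|\le\e$, apply \eqref{apriori} with $y=X(T)-G([r,T])\in Q_\e$. Otherwise $1/s\le CH^3$, and we apply it with $y=X(T)$. In both cases
$$U(r,X(r))\le C(\Lambda+H^{3\nu+1})^\beta,$$
which is integrable and does not depend on $r$.

\smallskip
{\it Step 3. There is $C$, independent of $(t,x)$, such that every admissible control satisfies}
\begin{equation}\label{dom}
U(t,x)\le C\,\E\big[1+|x|^\beta+N+M^\beta\big].
\end{equation}
We may assume that the right side is finite. Let $X$ be the state, fix a closed ball $Q\subset D$ of radius at most $1$, and put $\gamma=((T-t)/T)^\nu$. Consider the random drift
$$\tilde b(r,z)=\gamma^{-1}\big[b\big(r,(1-\gamma)X(r)+\gamma z\big)-(1-\gamma)b(r,X(r))\big]\in K.$$
Uniformly in $\gamma$, it is Lipschitz in $z$ and bounded by $C(\Lambda+|z|)$. Apply Lemma \ref{steer} with this drift, the same $W$, and $R=\Lambda$. We obtain a process $Y$ from $(t,x)$, with impulses $\eta_k$, such that $Y(T)\in Q$. Then
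$$X'=(1-\gamma)X+\gamma Y$$
solves the original equation \eqref{state} with the impulses $(1-\gamma)\xi_k$ and $\gamma\eta_k$. It ends in $(1-\gamma)\bar D+\gamma Q$, which is a compact subset of $D$ by convexity.

By Lemma \ref{steer}(i), the expected number of the $\eta_k$ is at most $C\E\Lambda^\beta$. So is $\E\sum|\gamma\eta_k|^\beta$, because $\gamma$ cancels the factor $(T-t)^{-\nu}$. Step 2 and \eqref{J}, applied to $X'$, prove \eqref{dom}.

\smallskip
{\it Step 4. Conclusion.} Take any admissible control with $J<\infty$. For $r<T$, Step 1 gives $U(r',z)\le C_r(1+|z|)^\beta$ for $r'\le r$, so \eqref{subm} holds. Given $\cF_r$, the impulses after $r$ a.s.\ form an admissible control for $(r,X(r))$, by the remark after (NA). Hence \eqref{dom} gives
$$U^+(r,X(r))\le C\,\E\big[N+\Lambda^\beta\mid\cF_r\big].$$
This family is uniformly integrable, and \eqref{goal} follows.
\end{proof}

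\subsection{Proof of Theorem \ref{T1}}

{\it Step 1. Bounded approximations.} Let $\psi_j\ge0$ be bounded continuous functions increasing to $\bar h$. Put $g_j=g\wedge j$ and $h_j=\min\{\psi_j,\BN[\psi_j](T,\cdot)\}$. Then $h_j\le\BN[h_j](T,\cdot)$ by subadditivity, and $h_j\uparrow h^D$ by coercivity.

The QVI with running cost $g_j$ has a bounded non-negative viscosity solution $V_j\in C([0,T]\times\R^n)$ with $V_j(T,\cdot)=h_j$. We recall the classical construction (\cite{BL,HJ}). Let $\phi_0$ be the expected cost without impulses for the data $(g_j,h_j)$. Let $\phi_{i+1}=\mathcal T\phi_i$, where
$$\mathcal T\phi(t,x)=\inf_\tau\E\Big[\int_t^\tau g_j(r,X^{t,x}(r))dr+\BN[\phi](\tau,X^{t,x}(\tau))\one_{\{\tau<T\}}+h_j(X^{t,x}(T))\one_{\{\tau=T\}}\Big].$$
An optimal stopping problem with bounded continuous data, whose obstacle is not below the terminal cost at $T$, has a continuous value that solves its variational inequality in the viscosity sense (see \cite{Menaldi,Touzi}). This applies to each $\phi_{i+1}$.

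The map $\mathcal T$ is monotone and concave. Also $\mathcal T0\ge\theta\phi_0$ if $\theta\in(0,1)$ and $\theta\phi_0\le\ell_0$. Induction gives $0\le\phi_i-\phi_{i+1}\le(1-\theta)^i\phi_i$. So the $\phi_i$ converge uniformly, and their limit $V_j$ has the stated properties. By construction $V_j$ increases with $j$. Letting $r\uparrow T$ in \eqref{subm} gives $V_j\le V$.

\smallskip
{\it Step 2. We have $V=\sup_jV_j$.} Fix $(t,x)$. Lemma \ref{super} gives controls whose costs for the data $(g_j,h_j)$ are at most $V_j(t,x)\le V(t,x)<\infty$. Hence $\E[N+M^\beta]$ is bounded along them, and their laws are tight. By (NA), a weak limit point is again a control.

By Skorokhod's representation, assume that the Brownian paths and the lists converge a.s. Then the states before the impulses converge, as do the terminal states and the states at all but finitely many times. By Fatou's lemma, the limit control has cost at most $\sup_jV_j(t,x)$ for the data $(g_i,h_i)$, for every $i$. The same then holds for $(g,h^D)$. Adding the optimal action at time $T$ gives an admissible control with $J\le\sup_jV_j(t,x)$.

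\smallskip
{\it Step 3. Continuity and the equation.} By Step 2, $V$ is lower semicontinuous, and its lower limit at $(T,y)$ is at least $h^D(y)$. With Proposition \ref{finite}, this gives \eqref{TC} and \eqref{class}.

The upper semicontinuous envelope $V^*$ is the upper half-relaxed limit of the $V_j$. So $\cL V^*+g\ge0$ in the viscosity sense (\cite[Section 6]{CIL}). The inequalities $V_j(t,x)\le V_j(t,x+\xi)+\ell(t,x,\xi)$ pass to the limit as well. By Proposition \ref{finite}, $V^*$ satisfies the remaining hypotheses of Proposition \ref{sub}. Hence $V^*\le V$, and $V$ is continuous.

By Dini's theorem and coercivity, $V_j\to V$ and $\BN[V_j]\to\BN[V]$ locally uniformly on $[0,T)\times\R^n$. Thus $V$ is a viscosity solution.

\smallskip
{\it Step 4. Uniqueness.} Let $U$ be a viscosity solution satisfying \eqref{TC} and \eqref{class}. Proposition \ref{sub} gives $U\le V$. By \eqref{avoid}, the control of Lemma \ref{super} satisfies $\E[\cC(T-)+h^D(X(T-))]\le U(t,x)$. Completed optimally at $T$, it is admissible and has $J\le U(t,x)$. Hence $U=V$, and this control is optimal. \qed

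\section{The Cost of Precision}

In this section $(t,x)$ is fixed, the target is $\bar D=\{z:|z|\le\e\}$, and $V_\e$ denotes the value at $(t,x)$. Constants may depend on $(t,x)$, but not on $\e$. For $\nu\ge1$ and $d\in\{1,2\}$, define $\rho_d>1$ and $\Theta_d(\e)$ by
\begin{equation}\label{rho}
\sum_{i=1}^\nu\rho_d^{\lceil i/d\rceil}=\nu+\frac12,\qquad\Theta_d(\e)=\frac{\log\log(1/\e)}{\log\rho_d}.
\end{equation}
If $\nu=1$, then $\rho_1=\rho_2=3/2$. Otherwise $\rho_1<\rho_2$.

\begin{theorem}\label{T2}
Let {\rm(H1)--(H2)} hold, and let $\e$ be small.

{\rm(i)} If $q\ge1$, then $c\,\e^{-(2q-1)\beta}\le V_\e\le C\e^{-(2q-1)\beta}$.

{\rm(ii)} If $\Ran\sigma=K\ne\R^n$, then $\ell_0\Theta_2(\e)-C\le V_\e\le\ell_1\Theta_1(\e)+C$.

{\rm(iii)} Let $\Ran\sigma=K\ne\R^n$ and $\ell_1=\ell_0$. Suppose either that $\dim K=1$ and $d=2$, or that $\codim K_{\nu-1}\ge\nu$ and $d=1$. Then
$$\big|V_\e-\ell_0\Theta_d(\e)\big|\le C.$$
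Optimal controls exist, and each of them satisfies
$$\E\big|N-\Theta_d(\e)\big|+\E\sum_{k\le N}|\xi_k|^\beta\le C.$$

{\rm(iv)} Let $b=0$ in \eqref{state} and $q=0$. If $\Ran(A^j\sigma)\subseteq K$ for all $j$, then $V_\e$ is bounded. Otherwise $c\log\log(1/\e)\le V_\e\le C\log\log(1/\e)$.
\end{theorem}

Parts (i) and (iv) give the order of $V_\e$ for every linear system satisfying (H1).

\begin{example}
Let $y(r)\in\R^k$ satisfy
$$y^{(\nu+1)}=b(r,y,\dots,y^{(\nu)})+\dot W+\dot\xi,$$
where $b$ is Lipschitz, $W$ is $k$-dimensional, and the impulses change $y^{(\nu)}$. Take $\ell=\ell_0+|\xi|$, and require $|(y,\dots,y^{(\nu)})(T)|\le\e$. Here $\dim K=\codim K_{\nu-1}=k$. Theorem \ref{T2}(iii) gives $V_\e=\ell_0\log\log(1/\e)/\log\rho+O(1)$ with the following values of $\rho$.
$$\begin{array}{c|c|c|c}
\hbox{order 2, any }k&\hbox{order 3, }k=1&\hbox{order 3, }k\ge2&\hbox{order 4, }k=1\\ \hline
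\rule{0pt}{12pt}3/2&5/4&(\sqrt{11}-1)/2&3/\sqrt2-1
\end{array}$$
The constant does not depend on $b$, $g$ or $h$.
\end{example}

Below we write $\rho=\rho_d$ and $\kappa=\lceil\nu/d\rceil$.

\subsection{The upper bound}

\begin{proposition}\label{upper}
Let $q=0$ and $\nu\ge1$. Let $d=1$, or let $d=2$ and $\dim K=1$. Then $V_\e\le\ell_1\Theta_d(\e)+C$.
\end{proposition}

\begin{proof}
Put $s_k=\exp(-\rho^k-4k)$, $t_k=T-2s_k$ and $I_k=[t_{k-1},t_k]$. Fix $k_0$ with $t_{k_0}\ge t$. We have $s_{k+1}\le e^{-4}s_k$, and \eqref{rho} gives
\begin{equation}\label{key}
s_{k-1}^{\nu+1/2}\le Ce^{-2k}\prod_{i=1}^\nu s_{k-1+\lceil i/d\rceil}.
\end{equation}

{\it Step 1. The plan.} We keep a plan containing one impulse $\eta_k$ at time $T-u_k$ for each $k>k_0$. Initially $u_k=s_k$. If $d=1$, initially $\eta_k=0$. If $d=2$, we identify $K$ with $\R$ through $\mathbf e_{1,0}$, and initially $\eta_k=e^{-k}$.

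No impulse is made before $t_{k_0}$. At that time we start a volley at scale $2s_{k_0}$ that adds $-Z(t_{k_0}-)-\sum_{k>k_0}e^{u_kA}\eta_k$. At each later time $t_k$, we revise the plan to restore the following property:
\begin{equation}\label{inv}
Z(t_k)+\hbox{(the contributions $e^{uA}\eta$ of all impulses still planned)}\in K.
\end{equation}
By \eqref{Z}, the revision has to contribute $-\Delta_k$ modulo $K$, where $\Delta_k=B(I_k)+G(I_k)$. Put
$$a_k=s_{k-1}^{-1/2}\|\Delta_k\|_{s_{k-1}}.$$

If $d=1$, we change only the sizes $\eta_k,\dots,\eta_{k+\nu-1}$. Apply Lemma \ref{interp}(i) with $s=s_{k-1}$ in each chain, padding the short chains with zeros. By \eqref{key}, changes of total size at most $Ce^{-2k}a_k$ suffice.

If $d=2$ and $a_k\le c_0e^k$, where $c_0$ is a small constant, we change both sizes and times. Move the pairs $(\eta_j,u_j)$, $k\le j<k+\kappa$, for one unit of an auxiliary time according to
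\begin{equation}\label{ode}
\sum_{j=k}^{k+\kappa-1}\big[\dot\eta_jv(u_j)+\eta_j\dot u_jv'(u_j)\big]=-\Delta_k\quad\hbox{in }\R^n/K\cong\R^\nu.
\end{equation}
When $\nu$ is odd, $u_{k+\kappa-1}$ is held fixed, so there are always $\nu$ unknowns. As long as the ratios $\eta_j/e^{-j}$ and $u_j/s_j$ lie in $(\frac12,\frac32)$, Lemma \ref{interp}(i) shows that \eqref{ode} is a smooth differential equation. Together with \eqref{key}, it gives
$$|\dot\eta_j|+|\eta_j\dot u_j/u_j|\le Ce^{-2k}a_k\le Cc_0e^{-k}.$$
For small $c_0$, each ratio thus moves by at most $1/(4\kappa)$. Each pair is revised at most $\kappa$ times. So the ratios stay in $[\frac34,\frac54]$, and the solution exists for the whole unit of time.

If $d=2$ and $a_k>c_0e^k$, we leave the pairs unchanged and plan an extra volley at scale $s_k$ that adds $-\Delta_k$. By \eqref{volley} and \eqref{key}, its size is at most $Cs_{k-1}^{\nu+1/2}s_k^{-\nu}a_k\le Ce^{-2k}a_k$.

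In all cases the final pair $(\eta_k,u_k)$ is $\cF_{t_k}$-measurable, and $T-u_k\in(t_k,t_{k+1})$. So the rule is non-anticipating.

\smallskip
{\it Step 2. The cost of the plan.} After the revision at $t_k$, the impulses made or planned have total size at most
$$\mu_k=C\Big(1+w+\sum_{k_0<j\le k}e^{-2j}a_j\Big).$$
By \eqref{Gron} and \eqref{BG} with $q=0$,
$$a_k\le Cs_{k-1}^{-1/2}w(I_k)+Cs_{k-1}^{1/2}\mu_{k-1}.$$
The discrete Gronwall inequality gives $\sup_k\E[a_k+\mu_k]\le C$. Hence the $k$-th planned impulse and the $k$-th extra volley have expected size at most $Ce^{-k}$. By Markov's inequality, the extra volley occurs with probability at most $Ce^{-k}$.

Let $k_*$ be the first $k>k_0$ with $2s_k\le\e^2$. Then $k_*\le\Theta_d(\e)+C$. So the impulses before $t_{k_*}$ contribute at most $\Theta_d(\e)+C$ to $\E N$, and at most $C$ to $\E M^\beta$.

\smallskip
{\it Step 3. The last stage.} By \eqref{inv}, \eqref{BG} and \eqref{Gron}, we have $\|Z(t_{k_*})\|_{2s_{k_*}}\le C\mu_{k_*}$. At time $t_{k_*}$, abandon the plan and use Lemma \ref{steer} with $y=0$. Here $\chi\le2$, so this adds at most $C$ to $\E[N+M^\beta]$. The resulting control is admissible, and \eqref{J} completes the proof.
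\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{lower}
Let $\Ran\sigma=K\ne\R^n$. Let $d=2$, or let $d=1$ and $\codim K_{\nu-1}\ge\nu$. For every admissible control there is a random variable $L^*\ge0$ such that $\E L^*\le C$ and
\begin{equation}\label{count}
N\ge\Theta_d(\e)-C-C\log(\Lambda+L^*)\quad\hbox{a.s.}
\end{equation}
The constants do not depend on the control.
\end{proposition}

\begin{proof}
Fix an integer $L_1\ge1$ with $e^{-L_1}\le T-t$, and put $L_\e=\log(1/\e)/(\nu+1)$. For an integer $L\in[L_1,L_\e]$, let $s=e^{-L}$, so that $\e\le s^{\nu+1}$. Denote the impulses in $(T-s,T]$ by $\eta_i$, and their times by $T-u_i$. Here $u_1\ge u_2\ge\cdots$, and both sequences are continued by zeros. Define
$$\Omega_L=\Big\{\Lambda\le L,\quad\prod_{i=1}^\nu u_{\lceil i/d\rceil}\le s^{\nu+1/2}L^{-\nu-7}\Big\}.$$
In Steps 1--3 we prove that $\PP(\Omega_L)\le CL^{-3}$.

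\smallskip
{\it Step 1. Removing the drift.} Write $b(r,X(r))=\sigma\vartheta(r)$ with $\vartheta$ adapted and $|\vartheta|\le C_1\Lambda$. Put
$$\widetilde W(r)=W(r)+\int_t^r\vartheta(r')\one_{\{r'\ge T-s,\ |\vartheta(r')|\le C_1L\}}dr'.$$
By Girsanov's theorem, $\widetilde W$ is a Brownian motion under a measure $\widetilde\PP$ with $\widetilde\E(d\PP/d\widetilde\PP)^2\le\exp(C_1^2L^2s)\le C$. So it suffices to show that $\widetilde\PP(\Omega_L)\le CL^{-6}$. Let
$$Y=Z(T-s)+\int_{T-s}^Te^{(T-r)A}\sigma\,d\widetilde W(r).$$
On $\Omega_L$, formula \eqref{Z} reads
\begin{equation}\label{Y}
Y=X(T)-\sum_ie^{u_iA}\eta_i,\qquad|X(T)|\le s^{\nu+1},\qquad\sum_i|\eta_i|\le L.
\end{equation}
For $1\le j\le\nu$, let $Y_j$ be the vector of the coordinates $Y_{i,j}$ over the chains with $\nu_i=\nu$. The polynomial $u^\nu$ is not in the span of $u,\dots,u^{\nu-1}$, and $\Ran\sigma=K$. Therefore, under $\widetilde\PP$ and given $\cF_{T-s},Y_1,\dots,Y_{\nu-1}$,
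\begin{equation}\label{cond}
Y_\nu\hbox{ is Gaussian with covariance at least }cs^{2\nu+1}I.
\end{equation}

{\it Step 2. The case $d=1$.} The $Y_j$ have dimension at least $\nu$. Choose a unit vector $\zeta$ orthogonal to $Y_1,\dots,Y_{\nu-1}$, as a Borel function of these vectors. Apply Lemma \ref{interp}(ii) to $z_j=\langle\zeta,Y_j\rangle$. By \eqref{Y}, on $\Omega_L$ we have
$$|\langle\zeta,Y_\nu\rangle|\le Cs^{\nu+1}+CLu_1\cdots u_\nu\le Cs^{\nu+1/2}L^{-\nu-6}.$$
Now \eqref{cond} gives $\widetilde\PP(\Omega_L)\le CL^{-\nu-6}$.

\smallskip
{\it Step 3. The case $d=2$.} We use a single chain with $\nu_i=\nu$, so the $Y_j$ are now scalars. For $i\le\kappa$, let $\hat u_i$ be the least element of $\{e^{-j}:j=L,\dots,(\nu+1)L\}$ that is at least $u_i$. Either $\hat u_i\le eu_i$ for all $i\le\kappa$, or some $\hat u_i$ equals $s^{\nu+1}$. In both cases, on $\Omega_L$,
\begin{equation}\label{hat}
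\prod_{i=1}^\nu\hat u_{\lceil i/2\rceil}\le Cs^{\nu+1/2}L^{-\nu-7}.
\end{equation}
There are at most $CL^\nu$ tuples $\hat u$. Fix one that satisfies \eqref{hat}. Let $\Sigma\subset\R^\nu$ be the $\sigma$-compact set of all finite sums $z^0+\sum c_iv(y_i)$ with
$$|z^0|\le Cs^{\nu+1},\qquad\sum|c_i|\le CL,\qquad y_1\ge y_2\ge\cdots\ge0,\qquad y_i\le\hat u_i\quad(i\le\kappa).$$
By \eqref{Y}, $(Y_1,\dots,Y_\nu)\in\Sigma$ on the part of $\Omega_L$ where this tuple occurs.

Take two points of $\Sigma$ with the same first $\nu-1$ coordinates, and merge their two lists of nodes. Among the $i$ largest merged nodes, at least $\lceil i/2\rceil$ come from one list. So the $i$-th largest is at most $\hat u_{\lceil i/2\rceil}$. Apply Lemma \ref{interp}(ii) to the difference of the two points. By \eqref{hat}, their last coordinates differ by at most $Cs^{\nu+1/2}L^{-\nu-6}$.

Thus every section of $\Sigma$ in the last coordinate has at most this diameter. By \eqref{cond}, $(Y_1,\dots,Y_\nu)$ lies in $\Sigma$ with $\widetilde\PP$-probability at most $CL^{-\nu-6}$. Summing over the tuples gives $\widetilde\PP(\Omega_L)\le CL^{-6}$.

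\smallskip
{\it Step 4. Counting impulses.} Let $L^*$ be the largest $L\in[L_1,L_\e]$ for which $\Omega_L$ occurs, or $0$ if there is none. Then $\E L^*\le C\sum L^{-2}\le C$. Put
$$\lambda_0=\max\{L_1,\lceil\Lambda\rceil,L^*+1\}.$$
If $\lambda_0>L_\e-1$, then \eqref{count} is trivial, so assume the contrary. Let $\lambda_1\le\lambda_2\le\cdots$ be those numbers $-\log(T-\tau_j)$ that lie in $(\lambda_0,\infty)$, counted with multiplicity.

Suppose $\lambda_k\le L_\e-1$, and take $L=\lceil\lambda_k\rceil$. Then $\Lambda\le L$ and $\Omega_L$ does not occur. Hence $u_\kappa>0$, the terms $\lambda_{k+1},\dots,\lambda_{k+\kappa}$ exist, and $\lambda_{k+i}\le-\log u_i$ for $i\le\kappa$. It follows that
\begin{equation}\label{lam}
\sum_{i=1}^\nu\lambda_{k+\lceil i/d\rceil}\le\Big(\nu+\frac12\Big)\lambda_k+C\sqrt{\lambda_k}.
\end{equation}
Define
$$\Phi_k=\sum_{i=1}^\nu\ \sum_{j=0}^{\lceil i/d\rceil-1}\rho^{\lceil i/d\rceil-1-j}\lambda_{k+j}\ \ge\lambda_k.$$
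Telescoping, and using \eqref{rho} and \eqref{lam}, we find
$$\Phi_{k+1}-\rho\Phi_k=\sum_{i=1}^\nu\big(\lambda_{k+\lceil i/d\rceil}-\rho^{\lceil i/d\rceil}\lambda_k\big)\le C\sqrt{\Phi_k}.$$
So $\sqrt{\Phi_{k+1}}\le\sqrt{\rho\Phi_k}+C$. Also $\Phi_0\le C\lambda_0$ by \eqref{lam}. Hence $\lambda_k\le C\rho^k\lambda_0$, up to and including the first $k$ with $\lambda_k>L_\e-1$. Such a $k$ exists, because $N<\infty$ and every earlier term has a successor. Since $k\le N$, we get $L_\e-1\le C\rho^N\lambda_0$, which is \eqref{count}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

(i) The upper bound follows from Lemma \ref{steer}(i) and \eqref{J}. For the lower bound, let $s=\e^2$, and choose a coordinate $(i,q)$ that does not vanish on $\Ran\sigma$. Then $G([T-s,T])_{i,q}$ is a centered Gaussian variable, independent of $\cF_{T-s}$, with variance at least $c\e^2$. An admissible control has $|X(T)_{i,q}|\le C_2\e$. On the other hand, with probability at least $c$,
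$$\big|Z(T-s)_{i,q}+G([T-s,T])_{i,q}\big|\ge2C_2\e.$$
By \eqref{BG}, the remaining terms of \eqref{Z} contribute at most $Cs^q\Lambda$ to this coordinate. Thus $\E\Lambda^\beta\ge c\e^{(1-2q)\beta}$, and \eqref{J} gives the claim.

\smallskip
(ii) and (iii). Take expectations in \eqref{count} for a control with $J<\infty$. We have $\E\log(\Lambda+L^*)\le C+\E\log(1+M)$, and $\log(1+M)\le\delta M^\beta+C_\delta$ for every $\delta>0$. So \eqref{J} gives
\begin{equation}\label{final}
J\ge\ell_0\Theta_d(\e)+\frac{\alpha_0}2\E M^\beta-C.
\end{equation}
Together with Proposition \ref{upper}, this proves the bounds on $V_\e$.

In (iii), optimal controls exist by Theorem \ref{T1}, since (H3) holds. For an optimal control, \eqref{final} gives $\E M^\beta\le C$. Then \eqref{count} gives $\E(\Theta_d(\e)-N)^+\le C$, while \eqref{J} gives $\E N\le\Theta_d(\e)+C$. Hence $\E|N-\Theta_d(\e)|\le C$.

\smallskip
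(iv) Here $A$ is the original matrix. Suppose $\Ran(A^j\sigma)\subseteq K$ for all $j$, so that $G([t,T])\in K$. The spaces $e^{uA}K$, $0\le u\le T-t$, span $\R^n$. So finitely many deterministic impulses cancel $e^{(T-t)A}x$, and one more impulse at $T$ gives $X(T)=0$ at finite cost.

Otherwise $\nu\ge1$, and Proposition \ref{upper} gives the upper bound. Choose $\zeta\perp K$ and $j\ge1$ with $\zeta^\top A^j\sigma\ne0$. For small $s=e^{-L}$, the variance of $\langle\zeta,G([T-s,T])\rangle$ is at least $cs^{2j+1}$. In the notation of Proposition \ref{lower}, the impulses after $T-s$ change $\langle\zeta,Z\rangle$ by at most $CMu_1$. Hence, for every admissible control,
$$\PP\big(\Lambda\le L,\ u_1\le s^{j+1}\big)\le CLe^{-L/2}\qquad\hbox{whenever }\e\le s^{j+1}.$$
Repeat Step 4 of Proposition \ref{lower} with these events and with $L_\e=\log(1/\e)/(j+1)$. In place of \eqref{lam} we get $\lambda_{k+1}\le(j+1)(\lambda_k+1)$. So \eqref{count} and \eqref{final} hold with $\log\log(1/\e)/\log(j+1)$ in place of $\Theta_d(\e)$. \qed

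\section{Concluding Remarks}

Under (H1)--(H3), the QVI determines the value function of a terminally constrained impulse control problem even when no final impulse can enforce the constraint. The Kalman condition takes the place of $D-K=\R^n$, and (H3) takes the place of the compatibility condition on the costs. The same construction of controls leads to the asymptotics of the value for small targets.

Some questions are not settled here. Our uniqueness theorem needs the bounds \eqref{class}, so it does not decide the question of \cite{ZFY} on uniqueness among all locally Lipschitz functions. Cones $K$ that are not subspaces, unbounded targets and state-dependent noise are not covered. Finally, if $\dim K\ge2$ and $\codim K_{\nu-1}<\nu$, Theorem \ref{T2}(ii) gives the order of the value but not its leading constant.

\end{document}
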